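\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Pilot Threshold for No-Regret Power Control in Time-Varying Multi-Carrier MIMO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much channel sounding a transmitter needs in order to balance power against throughput in a multi-carrier MIMO network that varies arbitrarily over time. The link has $M$ transmit and $N$ receive antennas, all channels are bounded, and each subcarrier carries at most $J$ unknown Gaussian interfering streams. The transmitter's only information is the received response to $L$ pilot symbols per frame and subcarrier. For a linear rate utility or a penalized rate target, with a slope large enough to make transmission worthwhile, we prove that no regret is attainable if and only if $L\ge\min\{N,M+J\}$. Below this threshold, we construct two i.i.d.\ networks that call for different transmit covariances but generate exactly the same law of observations, whatever the pilots and their power. From the threshold on, matrix exponential learning with suitable gradient estimators has expected regret $O(\sqrt T\operatorname{polylog}T)$ over $T$ frames for the linear utility, and $O(T/\log T)$ for every concave, nondecreasing, Lipschitz utility. Under explicit nondegeneracy conditions, the first rate is optimal up to logarithms and the second is optimal already for a rate target. For the linear utility, we also bound the regret floor caused by using too few pilots.
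\end{abstract}

\section{Introduction}

A wireless link must keep its radiated power low while delivering enough throughput, and it must do so against interference that it does not control. For static single-antenna networks, this problem is well understood since the work of Foschini and Miljanic \cite{FM} and Yates \cite{Yates}. When channels and interferers change unpredictably, there is no fixed optimum to converge to. A natural goal is then \emph{no regret}: in the long run, the user should do as well as the best fixed transmit covariance in hindsight.

Stiakogiannakis, Mertikopoulos and Touati \cite{SMT} showed that matrix exponential learning (MXL) meets this goal in multi-carrier MIMO systems, with regret $O(\sqrt T)$ over $T$ frames. Related guarantees cover throughput \cite{MB14} and energy efficiency \cite{MB15}. The authors of \cite{SMT} identify imperfect measurements of the channel and the interference, caused for instance by undersampling, as the main practical threat. They prove that their guarantee survives if the user has an \emph{unbiased estimate of the gradient} of its loss, with light enough tails.

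A receiver, however, measures signals and not gradients. The gradient is a nonlinear function of the channel and of the interference covariance. Both may change in every frame, so samples from different frames cannot simply be pooled. Existing work treats this difficulty in several ways. Mertikopoulos and Moustakas \cite{MM} build an unbiased rate gradient from repeated channel measurements and a corrected inverse sample covariance, which takes more samples than there are receive antennas. Kammoun et al.\ \cite{KCND} estimate the rate under unknown interference in a large-system limit, with a known channel and again more samples than antennas. Yu and Neely \cite{YN} allow bounded, biased channel errors, at the price of an optimality gap that does not vanish. Bilenne et al.\ \cite{BMB} dispense with matrix feedback by assuming that the rate itself is observed. In learning theory, Cesa-Bianchi et al.\ \cite{CSS} handle analytic losses using a random, unbounded number of noisy copies of each instance, and show that one copy is not enough when the noise law is unknown.

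These works leave a basic question open: \emph{from how many raw samples per frame can power control be learned at all, and how fast?}

\subsection*{Summary of results and paper outline}

We answer this question for the objective of \cite{SMT}, namely radiated power minus a utility $\phi$ of the rate, under bounded channels and Gaussian interference. Suppose that the user sees only the response to $L$ pilots per frame and subcarrier. Let
\begin{equation}\label{eq:d}
d=\min\{N,\,M+J\},
\end{equation}
where $M$ and $N$ count the transmit and receive antennas and $J$ bounds the number of interfering streams. For the two standard utilities, the minimax expected regret is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Utility & $L<d$ & $L\ge d$\\
\hline
Linear, $\phi(R)=\lambda R$ & $\Theta(T)$ & $\sqrt T$, up to powers of $\log T$\\
Rate target, $\phi(R)=-\lambda[R^*-R]_+$ & $\Theta(T)$ & $\Theta(T/\log T)$\\
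\hline
\end{tabular}
\end{center}
The upper bounds need no further assumption. The lower bounds in the first column require only that silence is not always optimal. In the second column, the lower bound $\sqrt T$ requires $M\ge2$ and a large enough slope. The lower bound $T/\log T$ requires $J\ge1$ and a target that is attainable and worth attaining on a single antenna.

The converse is exact. With $d-1$ pilots, two different networks yield identically distributed observations, so neither a longer horizon nor more pilot power helps. This holds however weak the interference is allowed to be. Achievability covers cases in which the channel matrix is underdetermined in every frame ($N\le L<M$), and cases in which the sample covariance is always singular ($M+J\le L<N$). It requires no cooperation from the interferers.

Our tools have classical origins. Pairing moment matching with polynomial approximation goes back to \cite{LNS,CL}, and rotationally invariant matrices with moment-matched spectra give matrix-vector query lower bounds in \cite{Chewi}. We also use likelihood-ratio gradients \cite{Glynn} and the cycle statistics of \cite{KV}. The new ingredients are a pair of matrix ensembles that cannot be distinguished at all from fewer probes than columns, and estimators that succeed with exactly $d$ samples.

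Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:example} works out the smallest example with interference. Proofs are in the appendix.

\section{System Model and Problem Formulation}\label{sec:model}

We consider one link that uses $K$ orthogonal subcarriers. On subcarrier $k$, the received signal is
\begin{equation}\label{eq:signal}
y_k=H_kx_k+G_ku_k+z_k,
\end{equation}
where $H_k\in\mathbb C^{N\times M}$ is the direct channel, $G_k\in\mathbb C^{N\times J}$ collects the precoded channels of the interfering streams, and $u_k\sim\CN(0,I_J)$ and $z_k\sim\CN(0,I_N)$ are independent. We allow $J=0$, while $J\ge N$ allows interference of full rank. The \emph{state} $\omega=(H_k,G_k)_{k\le K}$ is only assumed to satisfy
\begin{equation}\label{eq:bounds}
\|H_k\|^2\le\beta,\qquad \|G_k\|^2\le\gamma,
\end{equation}
for known $\beta,\gamma>0$, where $\|\cdot\|$ is the spectral norm.

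The user chooses its transmit covariance from
\[
\cX=\{Q=\diag(Q_1,\dots,Q_K):\ Q\succeq0,\ \tr Q\le P\},\qquad P>0.
\]
Write $W_k=I+G_kG_k^\dagger$ and $S_k(Q)=W_k+H_kQ_kH_k^\dagger$. Following \cite{SMT}, the rate and the loss are
\begin{equation}\label{eq:loss}
R(Q;\omega)=\sum_k\big[\log\det S_k(Q)-\log\det W_k\big],
\qquad
\ell(Q;\omega)=\tr Q-\phi\big(R(Q;\omega)\big).
\end{equation}
The utility $\phi\colon[0,\infty)\to\mathbb R$ is known, concave, nondecreasing and Lipschitz, so $\ell$ is convex in $Q$. The gradient $\nabla R$ has blocks $H_k^\dagger S_k^{-1}H_k$, and $R\le\beta\tr Q$.

Each frame $n=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item The user selects $Q(n)\in\cX$ and pilot matrices $X_k\in\mathbb C^{M\times L}$, with $L\ge1$, possibly at random. Given the past, the pilots satisfy $\E\sum_k\|X_k\|_F^2\le LP$.
\item The environment selects $\omega(n)$. It may use the whole past, but not the random draws of the current frame. The user incurs the loss $\ell(Q(n);\omega(n))$.
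\item The user observes $Y_k=H_kX_k+G_kU_k+Z_k$ for each $k$. Here $U_k$ and $Z_k$ have fresh, independent $\CN(0,1)$ entries.
\end{enumerate}
The regret and the minimax regret are
\begin{equation}
\Reg(T)=\max_{Q\in\cX}\sum_{n=1}^T\big[\ell(Q(n);\omega(n))-\ell(Q;\omega(n))\big],
\qquad
\Reg^*(T)=\inf_{\text{policy}}\ \sup_{\text{environment}}\E\Reg(T).
\end{equation}
We say that \emph{no regret is attainable} if $\Reg^*(T)=o(T)$. Our policies use the horizon $T$; the usual doubling trick removes this dependence.

\begin{remark}
The number $L$ counts all the samples available to the power control loop. Our lower bounds therefore cover any feedback computed from them, including channel, covariance and rate estimates. They do not cover an additional exact measurement of the rate, as assumed in \cite{SMT,BMB}. As in those papers, \eqref{eq:loss} is taken as the performance measure, and we prove no coding theorem for it.
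\end{remark}

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the model parameters, but not on $T$, the state or the transmit covariance. We assume $T\ge2$.

\section{Adaptive Power Control from Pilot Observations}\label{sec:results}

\subsection{Learning with too few pilots}

If $\phi'(0^+)\beta\le1$, then $Q=0$ is optimal in every frame and there is nothing to learn. For the standard utilities, this is the only exception to the following converse.

\begin{theorem}\label{thm:converse}
Let $L<d$, and suppose that $\phi$ has constant slope $\lambda>1/\beta$ on $[0,R_0]$ for some $R_0>0$. Then there are $\delta>0$ and two i.i.d.\ environments with the following property. For every policy, the observations have the same law in both environments, and for every $T$ we have $\E\Reg(T)\ge\delta T$ in at least one of them. This remains true if the pilot power is unconstrained and the interferers' symbols $U_k$ are revealed to the user.
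\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

The two environments come from the following construction. Let $m=L+1$, fix nodes $0\le t_0<\dots<t_m$, and put $c_j=\prod_{i\ne j}(t_j-t_i)^{-1}$. Then $\sum_jc_jf(t_j)$ is the $m$-th divided difference of $f$, which vanishes on polynomials of degree at most $L$. Let $\nu_+$ and $\nu_-$ be the probability laws on $\{0,\dots,m\}$ proportional to the positive and negative parts of $(c_j)$. Draw $j\sim\nu_\pm$ and independent Haar unitary matrices $O_1,O_2$, and set
\begin{equation}\label{eq:B}
B=O_1\diag\big(\sqrt{t_i}:i\ne j\big)\,O_2^\dagger\in\mathbb C^{m\times m}.
\end{equation}
We write $\E_\pm$ for expectations under the two resulting laws.

\begin{lemma}\label{lem:twin}
For every fixed $A\in\mathbb C^{m\times L}$, the matrix $BA$ has the same law in both ensembles. On the other hand, for every function $f$,
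\begin{equation}\label{eq:gap}
\E_+\tr f(BB^\dagger)-\E_-\tr f(BB^\dagger)=-\frac{2\sum_jc_jf(t_j)}{\sum_j|c_j|}.
\end{equation}
\end{lemma}

We split the columns of $B$ between the user and the interferers. One frame then probes $B$ in only $L$ directions, whereas the rate depends on all $L+1$ columns jointly.

\subsection{Learning with enough pilots}

Our policies feed a gradient estimate $\hat V(n)$ to the MXL rule of \cite{TRW,SMT}, with a constant step $\eta>0$:
\begin{equation}\label{eq:MXL}\tag{MXL}
Q(n)=P\,\frac{\exp\big(-\eta\sum_{i<n}\hat V(i)\big)}{1+\tr\exp\big(-\eta\sum_{i<n}\hat V(i)\big)}.
\end{equation}
The work lies in constructing $\hat V(n)$ from $d$ samples.

\begin{theorem}\label{thm:general}
Let $L\ge d$.
\begin{enumerate}
\item[(a)] For every utility $\phi$ as in Section~\ref{sec:model}, there are Gaussian pilots and gradient estimates with which \eqref{eq:MXL} has $\E\Reg(T)\le CT/\log T$ in every environment.
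\item[(b)] If $J\ge1$ and $\phi(R)=-\lambda[R^*-R]_+$ with $1<e^{R^*}<\min\{\lambda\beta,\,1+\beta P\}$, then $\Reg^*(T)\ge cT/\log T$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{app:general} and~\ref{app:lower}.
\end{IEEEproof}

For part (a), the user draws a fictitious state at random and computes the gradient of the loss there. It multiplies this gradient by a scalar weight computed from the pilots. On average, the weight concentrates around the true state.

The slow rate in part (b) comes from the kink of the utility. Without the kink, the rate of \cite{SMT} is recovered up to logarithms.

\begin{theorem}\label{thm:linear}
Let $L\ge d$ and $\phi(R)=\lambda R$.
\begin{enumerate}
\item[(a)] There are pilots and gradient estimates with which \eqref{eq:MXL} has $\E\Reg(T)\le C\sqrt T(\log T)^{C_N}$ in every environment. The exponent $C_N$ depends only on $N$.
\item[(b)] If $M\ge2$ and $\lambda\beta>2$, then $\Reg^*(T)\ge c\sqrt T$.
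\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{app:linear} and~\ref{app:lower}.
\end{IEEEproof}

Theorems~\ref{thm:converse} and~\ref{thm:general}(a) combine into our main conclusion.

\begin{corollary*}
For a linear utility or a rate target $R^*>0$, with slope $\lambda>1/\beta$, no regret is attainable if and only if $L\ge\min\{N,M+J\}$.
\end{corollary*}

\begin{remark}
Two classical rules ask for $M$ training symbols to estimate a channel in white noise \cite{HH}, and for at least $N$ snapshots to invert a sample interference covariance \cite{RMB}. The threshold $d$ never exceeds $N$, however large the transmit array. It also never exceeds the number of streams on the air, however large the receive array.
\end{remark}

\begin{remark}
An unbiased gradient estimate with bounded variance would give regret $O(\sqrt T)$. Hence the imperfect-information hypothesis of \cite{SMT} cannot be met from pilots alone in the setting of Theorem~\ref{thm:converse}. In the setting of Theorem~\ref{thm:general}(b), it cannot be met for any finite $L$.
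\end{remark}

\begin{remark}\label{rem:ack}
Suppose that $L\ge d$ and that the user is also told the exact right derivative of $\phi$ at its current rate. Then the bound of Theorem~\ref{thm:linear}(a) holds for every $\phi$, with the same proof. For a rate target, this extra information is one bit, stating whether the target was met. Thus one exact acknowledgment per frame achieves what no finite number of additional pilots can.
\end{remark}

\subsection{The price of undersampling}

Below the threshold, the relevant quantity is the floor $\delta_L=\limsup_T\Reg^*(T)/T$. For $\kappa>1$, put $\rho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

\begin{theorem}\label{thm:floor}
Let $\phi(R)=\lambda R$. For every $L$,
\begin{equation}\label{eq:floorup}
\delta_L\le4\lambda\beta P\,\rho(1+\gamma+\beta P)^L .
\end{equation}
If $K=M=1$, $\beta=\gamma\ge2$, $P=2$, $\lambda=6$ and $L<d$, then also
\begin{equation}\label{eq:floorlow}
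\delta_L\ge\frac{\rho(1+\gamma)^{2L+2}}{24(L+1)^2(1+\gamma)}.
\end{equation}
For these parameters and $0<\delta\le(6\gamma)^{-4}$, the least $L$ with $\delta_L\le\delta$ is $\Theta\big(\min\{d,\sqrt\gamma\log(1/\delta)\}\big)$, with universal constants.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:floor}.
\end{IEEEproof}

The last expression has the same form as the iteration bound of the conjugate gradient method. When the received covariance is well conditioned, a few pilots make the floor small. When interference is strong, a very small floor can require a number of pilots of order $d$.

\section{A Worked Example}\label{sec:example}

Take $K=M=J=1$, $N=2$, $\beta=\gamma=P=2$ and $\phi(R)=\frac83R$, so that $d=2$. Let $B=[h\ \,g]$ contain the direct and the interfering channel, with Haar distributed singular vectors. In network~I, the squared singular values of $B$ are $(0,2)$. In network~II, they are $(0,1)$ or $(1,2)$ with equal probability. This is \eqref{eq:B} with nodes $0,1,2$.

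For a unit vector $a\in\mathbb C^2$, the quantity $|Ba|^2$ is uniformly distributed between the two squared singular values. It is therefore uniform on $[0,2]$ in both networks, and $Ba$ is isotropic. A single pilot produces $B(x,u)^{\mathsf T}+z$, so it carries no information about which network is present.

The two networks nevertheless call for different powers. At power $q=1$, the mean marginal rate $\E\,h^\dagger(I+BB^\dagger)^{-1}h$ equals $1/3$ in network~I and $5/12$ in network~II. The mean loss thus has slope $1/9$ in the first and $-1/9$ in the second. Its second derivative is at most $8/3$ for $q\ge1/2$. By Lemma~\ref{lem:two} below, every one-pilot policy has expected regret at least $T/864$ in one of the two networks.

A second pilot removes the ambiguity. With two independent $\CN(0,1)$ pilots, $\E\det(YY^\dagger)=2\,\E\det(I+BB^\dagger)$, which is $6$ in network~I and $8$ in network~II.

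\section{Conclusions}

For the standard utilities, whenever transmission can be worthwhile, no-regret power control from raw samples is possible exactly when the number of pilots reaches $\min\{N,M+J\}$. Beyond that point, the shape of the utility determines the speed of learning.

Several questions remain. We have not optimized the dependence of our bounds on the dimensions, or the power of the logarithm in Theorem~\ref{thm:linear}. Our converse assumes that the utility is affine near zero, and we do not claim it for every concave utility. It would also be useful to know how much temporal correlation of the interference is needed to lower the threshold.

\appendix[Technical Proofs]

\subsection{Preliminaries}

The first lemma is Le Cam's two-point argument \cite{Tsy}. For two i.i.d.\ environments with mean losses $\bar\ell_\pm$, put $\Delta_\pm=\bar\ell_\pm-\min\bar\ell_\pm$.

\begin{lemma}\label{lem:two}
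(a) Suppose that $\Delta_++\Delta_-\ge2\delta$ on $\cX$, and that the two laws of the user's history over $T$ frames are within total variation distance $\alpha$. Then $\E\Reg(T)\ge(1-\alpha)\delta T$ in at least one environment.

(b) Suppose that $\bar\ell_\pm$ are convex functions on an interval, with slopes $g$ and $-g$ at $q_0$. If their derivatives are $\Lambda$-Lipschitz on the subinterval $|q-q_0|\le|g|/\Lambda$, then $\Delta_++\Delta_-\ge g^2/(2\Lambda)$.
\end{lemma}

\begin{IEEEproof}
(a) Since $\omega(n)$ is independent of $Q(n)$, we have $\E_\pm\Reg(T)\ge\sum_n\E_\pm\Delta_\pm(Q(n))$. Add the two inequalities and integrate only against the minimum of the two laws, which has mass at least $1-\alpha$.

(b) Each function falls at least $g^2/(2\Lambda)$ below its value at $q_0$ on one side of $q_0$, and stays above that value on the other side. These sides are opposite for the two functions.
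\end{IEEEproof}

Next, let $\mathcal F_n$ be generated by the past and $\omega(n)$.

\begin{lemma}\label{lem:mxl}
Suppose that for each $n$ there is an $\mathcal F_n$-measurable convex function within $\eps_1$ of $\ell(\cdot;\omega(n))$ on $\cX$. Suppose that $\E[\hat V(n)|\mathcal F_n]$ is within spectral distance $\eps_2$ of a subgradient of this function at $Q(n)$, and that $\E\|\hat V(n)\|_F^2\le v^2$. Then \eqref{eq:MXL} with $\eta=1/(v\sqrt T)$ satisfies
\[
\E\Reg(T)\le2(\eps_1+P\eps_2)T+Cv\sqrt T .
\]
\end{lemma}

\begin{IEEEproof}
For arbitrary Hermitian $\hat V(n)$ and all $Q\in\cX$, the standard mirror descent bound \cite{KST} reads
\[
\sum_n\tr\big[\hat V(n)(Q(n)-Q)\big]\le\frac{P\log(1+KM)}{\eta}+\frac{\eta P}2\sum_n\|\hat V(n)\|^2 .
\]
Let $\xi(n)=\hat V(n)-\E[\hat V(n)|\mathcal F_n]$. Then $\E\tr[\xi(n)Q(n)]=0$, and $\E\max_Q\tr[Q\sum_n\xi(n)]\le Pv\sqrt T$ because martingale differences are orthogonal. The claim follows from convexity and the bound $2P$ on the trace norm of $Q(n)-Q$.
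\end{IEEEproof}

We also use three facts about symmetric functions \cite{Mac,James}. Define $h_a(A)$ by $\sum_{a\ge0}s^ah_a(A)=\det(I-sA)^{-1}$, with $h_a=0$ for $a<0$. For a partition $\mu$, let $s_\mu(A)$ be the Schur polynomial of the eigenvalues of $A$, and let $f^\mu$ be the number of standard tableaux of shape $\mu$.
\begin{enumerate}
\item[(S1)] $(\tr A)^p=\sum_{\mu\vdash p}f^\mu s_\mu(A)$, and $s_\mu(A)=0$ if $\mu$ has more than $\rank A$ parts.
\item[(S2)] If $\mu$ has at most $b$ parts, then $s_\mu=\det[h_{\mu_i-i+j}]_{i,j\le b}$ (Jacobi--Trudi).
\item[(S3)] For an $m\times m$ Haar unitary $O$, $\E(\tr ZODO^\dagger)^p=\sum_\mu f^\mu s_\mu(Z)s_\mu(D)/s_\mu(I_m)$, where $\mu$ runs over partitions of $p$ with at most $m$ parts.
\end{enumerate}

\subsection{Too few pilots}\label{app:converse}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:twin}]
Let $D_j=\diag(t_i:i\ne j)$. Since
\[
\det(I-sD_j)^{-1}=\frac{1-st_j}{\prod_{i=0}^m(1-st_i)},
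\]
each $h_a(D_j)$ is an affine function of $t_j$ with coefficients independent of $j$. By (S2), if $\mu$ has at most $L$ parts, then $s_\mu(D_j)$ is a polynomial of degree at most $L$ in $t_j$. It therefore has the same mean under $\nu_+$ and $\nu_-$.

Let $\Gamma=A^\dagger B^\dagger BA$, and let $\Theta$ be any Hermitian $L\times L$ matrix. Then $\tr\Theta\Gamma=\tr ZO_2D_jO_2^\dagger$, where $Z=A\Theta A^\dagger$ has rank at most $L$. By (S1) and (S3), all moments of $\tr\Theta\Gamma$ agree in the two ensembles. As $\Gamma$ is bounded, its characteristic functions agree, and so do its laws. Because $O_1$ is Haar and independent of the other factors, the law of $BA$ is determined by that of $\Gamma$.

Finally, $\tr f(BB^\dagger)=\sum_if(t_i)-f(t_j)$. The positive and negative parts of $(c_j)$ both have mass $\frac12\sum_j|c_j|$, which gives \eqref{eq:gap}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
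\emph{Step 1: the environments.} We have $m=L+1\le\min\{N,M+J\}$. Put $a=\min\{M,m\}$ and $b=m-a$, so that $b\le\min\{J,L\}$. Choose $0<\eps<\min\{1,\gamma\}$ with $\lambda\beta(1-\eps)/(1+\eps)>1$, and choose nodes in $[1-\eps,1]$. Write $B=[B_1\ B_2]$, with $a$ and $b$ columns respectively.

In each frame, with a probability $p$ chosen below, set
\[
H_1=\sqrt\beta\,B_1,\qquad G_1=\sqrt\eps\,B_2,
\]
padded with zeros, and let all other channels vanish. With probability $1-p$, let all channels vanish. These states satisfy \eqref{eq:bounds}.

Given the pilots and the interferers' symbols, the noiseless output is either zero or a padded copy of $BA$, for a fixed $m\times L$ matrix $A$. By Lemma~\ref{lem:twin} and induction on $n$, the user's history has the same law in both environments.

\emph{Step 2: the mean rates differ.} Let $\Pi$ be the projector onto the first $a$ antennas of subcarrier~1. Let $F_\pm(q)$ be the mean of $R(q\Pi)$ in a frame with nonzero channels. We have $R(q\Pi)=\sum_{i\le a}\log(1+q\xi_i)$, where the $\xi_i$ are the eigenvalues of $\beta B_1^\dagger(I+\eps B_2B_2^\dagger)^{-1}B_1$. They lie in $[\beta(1-\eps)/(1+\eps),\beta]$. Hence $F_\pm$ is analytic on $(-1/\beta,\infty)$, with $F_\pm(0)=0$ and $\lambda F_\pm'(0)>a$.

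At $q=\eps/\beta$,
\[
R(q\Pi)=\log\det(I+\eps BB^\dagger)-\log\det(I+\eps B_2B_2^\dagger).
\]
The last term has the same mean in both ensembles, because $B_2$ has at most $L$ columns. The first term does not, by \eqref{eq:gap}, because the $m$-th derivative of $\log(1+\eps t)$ has no zero. Thus the analytic function $F_+'-F_-'$ is not identically zero. We can then choose a small $q_0>0$ with
\[
F_+'(q_0)\ne F_-'(q_0),\qquad\lambda F_+'(q_0)>a,\qquad aq_0<\min\{P,R_0/\beta\}.
\]
Set $p=a/(\lambda F_+'(q_0))\in(0,1)$ and $Q_0=q_0\Pi$.

\emph{Step 3: the minimizers differ.} Near $Q_0$ all rates are below $R_0$, so $\phi$ is affine there. The law of $B_1$ is invariant under right multiplication by unitary matrices. Hence the mean of $\nabla R(Q_0)$ over $B$ is $(F_\pm'(q_0)/a)\Pi$, and $\nabla\bar\ell_+(Q_0)=I-\Pi$.

The rate depends only on the block $\Pi Q\Pi$. It is strictly concave in this block, since $B_1$ has full column rank. For $Q\in\cX$ near $Q_0$, it follows that
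\[
\bar\ell_+(Q)-\bar\ell_+(Q_0)\ge\tr[(I-\Pi)Q]\ge0,
\]
and the first inequality is strict unless $\Pi Q\Pi=Q_0$. As $Q\succeq0$, both inequalities are equalities only at $Q=Q_0$. By convexity, $Q_0$ is the unique minimizer of $\bar\ell_+$.

In contrast, $q\mapsto\bar\ell_-(q\Pi)$ has derivative $a-p\lambda F_-'(q_0)\ne0$ at the interior point $q_0$. So $Q_0$ does not minimize $\bar\ell_-$. The continuous function $\Delta_++\Delta_-$ is therefore positive on the compact set $\cX$, and Lemma~\ref{lem:two}(a) applies with $\alpha=0$.
\end{IEEEproof}

\subsection{Enough pilots: general utilities}\label{app:general}

On each subcarrier, draw $d$ pilots independently from $\CN(0,\sigma^2I)$, where $\sigma^2=P/(KM)$, and leave the other slots silent. On a fixed subcarrier, stack a pilot and its response as
\[
v=\binom xy=w+e,\qquad w=\binom{x}{Hx+Gu},\qquad e=\binom0z .
\]
The noiseless part has covariance
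\[
\Sigma=\E\,ww^\dagger=\begin{pmatrix}\sigma^2I&\sigma^2H^\dagger\\ \sigma^2H&\sigma^2HH^\dagger+GG^\dagger\end{pmatrix},\qquad\rank\Sigma\le M+J.
\]
Let $\theta$ list the real coordinates of the blocks $\Sigma_{21}$ and $\Sigma_{22}$ over all subcarriers, scaled by a constant so that $\theta\in[-1,1]^D$.

\begin{lemma}\label{lem:mono}
For every multi-index $\alpha$, there is a real randomized statistic of one frame whose mean is $\theta^\alpha$ and whose second moment is at most $C^{|\alpha|}$, in every state.
\end{lemma}

\begin{IEEEproof}
Given the state, the observations on different subcarriers are independent, so their statistics can be multiplied. It suffices to treat one subcarrier and $|\alpha|\ge1$. Below, $Z$ is a complex matrix with $\|Z\|\le C$.

\emph{Step 1: one sample estimates $h_a(Z\Sigma)$.} For small $s$, we have $\E\exp(sw^\dagger Zw)=\det(I-sZ\Sigma)^{-1}$. Hence $h_a(Z\Sigma)=\E(w^\dagger Zw)^a/a!$. Let the user generate an independent copy $e'$ of $e$, and put
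\[
\hat h_a=\frac1{a!}\Big[(v^\dagger+\mathrm i\,e'^\dagger)\,Z\,(v+\mathrm i\,e')\Big]^a .
\]
For fixed vectors $b_1,b_2$, the Gaussian moment generating function gives
\[
\E\exp\big[b_1^\dagger(e+\mathrm ie')+(e^\dagger+\mathrm ie'^\dagger)b_2\big]=1,
\]
because the contributions of $e$ and $e'$ cancel. So every monomial of positive degree in the entries of $e+\mathrm ie'$ and $e^\dagger+\mathrm ie'^\dagger$ has mean zero. Thus $\E\hat h_a=h_a(Z\Sigma)$. Also, $\E(|v|+|e'|)^{4a}\le C^a(2a)!$, so $\E|\hat h_a|^2\le C^a$.

\emph{Step 2: $d$ samples estimate $(\tr Z\Sigma)^p$ when $\rank Z\le N$.} In this case $\rank(Z\Sigma)\le d$. By (S1) and (S2), $(\tr Z\Sigma)^p$ is a linear combination of products $h_{a_1}\cdots h_{a_d}$ with $a_1+\dots+a_d=p$. The absolute values of the coefficients sum to at most $d!\,d^p$, as one sees by applying (S1) to $I_d$. Estimate the $i$-th factor of each product from the $i$-th sample. The result is unbiased and has second moment at most $C^p$.

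\emph{Step 3: extracting a monomial.} Draw $\zeta_i$ independently and uniformly from the circle $|\zeta_i|=\eps$, for a small constant $\eps$. We can write
\[
\tr\Sigma_{22}+\sum_i\zeta_i\theta_i=\tr Z_0\Sigma,\qquad
Z_0=\begin{pmatrix}0&A_1\\A_2&A_3\end{pmatrix},
\]
where the blocks are bounded, depend only on $\zeta$, and satisfy $\|A_3-I\|\le1/2$. Replacing the zero block by $A_1A_3^{-1}A_2$ gives a bounded matrix $Z$ of rank $N$. The difference $\tr Z\Sigma-\tr Z_0\Sigma=\sigma^2\tr(A_1A_3^{-1}A_2)$ is known and bounded. Step~2 and the binomial theorem then give an unbiased estimate of $(\tr Z_0\Sigma)^p$ with second moment at most $C^p$. Finally, for $p=|\alpha|$,
\[
\E_\zeta\big[\zeta^{-\alpha}(\tr Z_0\Sigma)^p\big]=\frac{p!}{\alpha!}\,\theta^\alpha .
\]
Multiply the estimate by $\zeta^{-\alpha}\alpha!/p!$ and take the real part.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}(a)]
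We first extend the loss to every $\vartheta\in[-1,1]^D$. From the blocks encoded by $\vartheta$, set $H=\Sigma_{21}/\sigma^2$ and $W=I+[\Sigma_{22}-\sigma^2HH^\dagger]_+$ on each subcarrier, where $[\cdot]_+$ is the positive part of a Hermitian matrix. Define $\ell(Q;\vartheta)$ by \eqref{eq:loss}. This function agrees with the true loss at $\vartheta=\theta$. It is convex in $Q$ and Lipschitz in $\vartheta$, uniformly on $\cX$. It has the bounded subgradient $V(Q;\vartheta)=I-\phi'(R^+)\nabla R$.

Fix an integer $r\ge1$. The Jackson kernel \cite{DL} is a nonnegative trigonometric polynomial $\mathcal J(t)=\sum_{j\le2r}a_j\cos jt$ with $|a_j|\le2$. On $[-\pi,\pi]$ it has mean one, and $|t|\mathcal J(t)$ has mean at most $C/r$. With $\mathsf T_j$ the Chebyshev polynomials, put
\[
\mathcal K(\theta,b)=\prod_{i=1}^D\ \sum_{j\le2r}a_j\,\mathsf T_j(\theta_i)\cos(jb_i).
\]
If $\theta_i=\cos\tau_i$, the $i$-th factor equals $\frac12[\mathcal J(b_i-\tau_i)+\mathcal J(b_i+\tau_i)]$. For $b$ uniform on $[-\pi,\pi]^D$, we therefore have
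\[
\mathcal K\ge0,\qquad\E_b\mathcal K=1,\qquad\E_b\big[\mathcal K\,|\cos b_i-\theta_i|\big]\le C/r .
\]
It follows that $\tilde\ell(Q)=\E_b[\mathcal K(\theta,b)\,\ell(Q;\cos b)]$ is convex and within $C/r$ of the true loss.

The absolute values of the coefficients of $\mathsf T_j$ sum to at most $3^j$. So $\mathcal K(\cdot,b)$ has degree at most $2rD$, and the absolute values of its coefficients sum to at most $C^r$. Replace each monomial by its estimate from Lemma~\ref{lem:mono}. This gives an estimate $\hat{\mathcal K}$ that is unbiased given $b$, with $\E\hat{\mathcal K}^2\le C^r$.

In frame $n$, draw a fresh $b$ and use
\[
\hat V(n)=\hat{\mathcal K}\cdot V\big(Q(n);\cos b\big).
\]
Its conditional mean is a subgradient of $\tilde\ell$ at $Q(n)$. Lemma~\ref{lem:mxl} gives $\E\Reg(T)\le CT/r+C^r\sqrt T$. Take $r=\lceil c\log T\rceil$ with $c$ small enough.
\end{IEEEproof}

\subsection{Enough pilots: the linear utility}\label{app:linear}

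When $d=N$, the statistic $\log\det(YY^\dagger)$ estimates $\log\det S$ up to a known constant. The next lemma provides a substitute that also works when $YY^\dagger$ is singular. In this subsection, exponents of $r$ depend only on $N$.

\begin{lemma}\label{lem:logdet}
Fix $\kappa>1$. For every $r\ge1$ there is a function $g_r\colon\mathbb C^{N\times d}\to\mathbb R$ with $|g_r(Y)|\le Cr^C(1+\log(1+\|Y\|))$ and the following property. If $I\preceq S\preceq\kappa I$, $\rank(S-I)\le d$, and the columns of $Y$ are i.i.d.\ $\CN(0,S)$, then
\[
|\E g_r(Y)-\log\det S|\le C3^{-r}.
\]
\end{lemma}

\begin{IEEEproof}
Our statistic depends only on $Y^\dagger Y$, so we may assume that $S=\diag(\Lambda,I_{N-d})$. Then $Y^\dagger Y=\Gamma+\Gamma'$, where $\Gamma=Y_1^\dagger Y_1$ comes from the first $d$ rows and $\Gamma'$ is independent of $\Gamma$. Since $\Lambda^{-1/2}Y_1$ is a square standard Gaussian matrix,
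\begin{equation}\label{eq:cd}
\E\log\det\Gamma=\log\det S+c_d
\end{equation}
for a finite constant $c_d$ that depends only on $d$.

\emph{Step 1: removing $\Gamma'$.} For Hermitian $\Theta$, we have $\E e^{\mathrm i\tr\Theta\Gamma'}=\det(I-\mathrm i\Theta)^{-(N-d)}$. The reciprocal is a polynomial in $\Theta$ of degree $\nu=d(N-d)$. Let $\mathcal D$ be the real constant-coefficient differential operator on Hermitian matrices with this symbol. By Fourier inversion,
\begin{equation}\label{eq:deconv}
\E\big[(\mathcal Df)(\Gamma+\Gamma')\,\big|\,\Gamma\big]=f(\Gamma)
\end{equation}
for Schwartz functions $f$. Truncation and mollification extend \eqref{eq:deconv} to $C^\nu$ functions whose derivatives of orders $0,\dots,\nu$ grow at most polynomially. The function $\log\det$ is singular on the boundary of the cone, so we must regularize it first.

\emph{Step 2: regularizing the logarithm.} Put $s=\nu+3$ and $\varpi(u)=(1-u^s)^s$. Let $p$ be the orthogonal projection of $\log$ onto polynomials of degree less than $r$ in $L^2([0,1],\varpi\,du)$. Define $\chi=\varpi\cdot(\log-p)$ on $(0,1]$, and $\chi=0$ on $(1,\infty)$. Then $\chi$ is orthogonal in $L^2([0,1],du)$ to all polynomials of degree less than $r$. Since $\int_0^1\log^2u\,du=2$, we also have $\int|\chi|\le\sqrt2$ and $\int_0^1p^2\varpi\le2$.

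Markov's inequality states that $\|p'\|_\infty\le2r^2\|p\|_\infty$ on $[0,1]$. Hence $|p|\ge\|p\|_\infty/2$ on an interval of length $1/(4r^2)$. On the left half of this interval, $\varpi\ge(1-u)^s\ge(8r^2)^{-s}$. This gives $\|p\|_\infty\le Cr^{s+1}$. Applying Markov's inequality again bounds the first $\nu+2$ derivatives of $p$ by $Cr^C$.

Let $\psi=\log-\chi$. On $[0,1]$ it equals $(1-\varpi)\log+\varpi p$. The factor $1-\varpi$ vanishes to order $s$ at $0$, and $\varpi$ vanishes to order $s$ at $1$. So $\psi$ is $C^{\nu+2}$ on $[0,\infty)$. Extend it to a $C^{\nu+2}$ function on $\mathbb R$ that equals $\psi_1(u)=\frac12\log(1+u^2)$ for $u\le-1$, using Hermite interpolation on $[-1,0]$.

The function $\psi_0=\psi-\psi_1$ and its first $\nu+2$ derivatives have $L^1$ norms at most $Cr^C$. Therefore $|\hat\psi_0(t)|\le Cr^C(1+|t|)^{-\nu-2}$. Now set
\[
f(\Gamma)=\tr\psi(\Gamma)=\tfrac12\log\det(I+\Gamma^2)+\int\hat\psi_0(t)\tr e^{\mathrm it\Gamma}\,dt .
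\]
The first term grows logarithmically and has bounded derivatives of every positive order. The $j$-th derivatives of $\tr e^{\mathrm it\Gamma}$ in unit directions are bounded by $d|t|^j$. Hence $f$ is $C^\nu$, and its derivatives of orders $1,\dots,\nu$ are at most $Cr^C$. The statistic
\[
g_r(Y)=(\mathcal Df)(Y^\dagger Y)-c_d
\]
thus has the required size. By \eqref{eq:cd} and \eqref{eq:deconv}, its bias is $-\E\tr\chi(\Gamma)$.

\emph{Step 3: the bias.} The eigenvalues of $\Gamma$ are those of the square complex Wishart matrix $Y_1Y_1^\dagger$. Up to a constant depending only on $d$, their joint density is \cite{James}
\[
(\det\Lambda)^{-d}\prod_{i<j}(u_i-u_j)^2\ \E_O\exp\Big(-\sum_iu_i\,o_i^\dagger\Lambda^{-1}o_i\Big),
\]
where the $o_i$ are the columns of a Haar unitary matrix. Each $o_i^\dagger\Lambda^{-1}o_i$ lies in $[1/\kappa,1]$. Integrating out $u_2,\dots,u_d$ shows that the density of $u_1$ extends to an entire function, bounded by $C$ on the disc $|u_1|\le3$, uniformly in $\Lambda$. On $[0,1]$, this density is therefore within $C3^{-r}$ of its Taylor polynomial of degree $r-1$. As $\chi$ is orthogonal to that polynomial, $|\E\tr\chi(\Gamma)|\le C3^{-r}$.
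\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}(a)]
\emph{Step 1: the gradient at a nonsingular covariance.} Let $A\in\cX$ satisfy $A\succeq\sigma^2I/(4r^2)$. On each subcarrier, draw $d$ independent pilots $x_l\sim\CN(0,A_k)$. The columns of $Y_k$ are then i.i.d.\ $\CN(0,S_k(A))$, and $\rank(S_k(A)-I)\le d$. Use Lemma~\ref{lem:logdet} with $\kappa=1+\gamma+2\beta P$, and let $\hat G(A)$ have blocks
\begin{equation}\label{eq:score}
\hat G_k(A)=g_r(Y_k)\sum_l\big(A_k^{-1}x_lx_l^\dagger A_k^{-1}-A_k^{-1}\big).
\end{equation}
The sum is the gradient in $A_k$ of the log-density of the pilots. The conditional law of $Y_k$ given the pilots does not depend on $A_k$. Hence $\E\hat G_k(A)=\nabla\Psi(A_k)$, where $\Psi(A_k)=\E g_r(Y_k)$. By the Cauchy--Schwarz inequality, $\E\|\hat G(A)\|_F^2\le Cr^C$.

To bound the bias, fix a Hermitian direction $E$ with $\|E\|_F=1$. For $|s|\le s_0=\sigma^2/(8r^2)$, let $\epsilon(s)$ be the difference between $\Psi$ and $\log\det S_k$ at $A_k+sE$. Lemma~\ref{lem:logdet} gives $|\epsilon|\le C3^{-r}$. Differentiating the pilot density twice and using Cauchy--Schwarz gives $|\epsilon''|\le Cr^C$. With $h=s_03^{-r/2}$, Taylor's formula yields
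\[
|\epsilon'(0)|\le\frac{2\sup|\epsilon|}h+h\sup|\epsilon''|\le Cr^C3^{-r/2}.
\]
Thus $\|\E\hat G(A)-\nabla R(A)\|\le Cr^C3^{-r/2}$.

\emph{Step 2: extrapolation to $Q(n)$.} The covariance $Q=Q(n)$ may be nearly singular. Put $A(t)=(1-t)Q+t\sigma^2I$, which lies in $\cX$ for $t\in[0,1]$. On this interval $S_k(A(t))\succeq I$, and the derivative of $S_k(A(t))$ has norm at most $\beta P$. So $t\mapsto\nabla R(A(t))$ is analytic and bounded by $2\beta$ within complex distance $1/(2\beta P)$ of $[0,1]$.

Interpolate this function at the Chebyshev nodes $\tau_i=\sin^2\frac{(2i-1)\pi}{4r}$, $i=1,\dots,r$, which satisfy $\tau_i\ge1/(4r^2)$. Let $w_i$ be the value at $t=0$ of the $i$-th Lagrange basis polynomial. Chebyshev interpolation has Lebesgue constant $O(1+\log r)$ and converges geometrically for bounded analytic functions \cite{DL}. Therefore
\[
\sum_i|w_i|\le Cr,\qquad\Big\|\sum_iw_i\nabla R(A(\tau_i))-\nabla R(Q)\Big\|\le Ce^{-cr}.
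\]
In each frame, draw $i$ uniformly from $\{1,\dots,r\}$, sound the channel with covariance $A(\tau_i)$, and set
\[
\hat V(n)=I-\lambda\,r\,w_i\,\hat G\big(A(\tau_i)\big).
\]
Lemma~\ref{lem:mxl} applies with $\eps_1=0$, $\eps_2=Ce^{-cr}$ and $v=Cr^C$. Taking $r=\lceil C\log T\rceil$ with $C$ large enough proves the bound.

For Remark~\ref{rem:ack}, replace $\lambda$ by the reported slope, which is bounded and $\mathcal F_n$-measurable.
\end{IEEEproof}

\subsection{Lower bounds with enough pilots}\label{app:lower}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}(b)]
Let the only nonzero channel entries be $(H_1)_{11}=\sqrt\beta$ and $(G_1)_{11}=\sqrt{w-1}$, where $w$ is random. Power spent outside the entry $q=(Q_1)_{11}$ is wasted. It thus suffices to consider
\[
\ell(q;w)=q+\lambda\big[R^*-\log(1+\beta q/w)\big]_+,\qquad q\in[0,P].
\]
With $a=(e^{R^*}-1)/\beta$, the slope of this function is
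\begin{equation}\label{eq:slope}
1-\frac{\lambda\beta}{w+\beta q}\,\mathbf 1\{q<aw\}.
\end{equation}
Choose $\tau\in(0,1/4]$ so small that $2\tau\le\gamma$, $a(1+2\tau)<P$ and $(1+2\tau)e^{R^*}<\lambda\beta$. Put $w_0=1+\tau$ and $q_0=aw_0$. At $q_0$, the slope \eqref{eq:slope} equals $1$ when $w=1$, and it is negative when $w=1+2\tau$.

\emph{The two laws.} For even $r$, let $\Phi(t)=\sum_{|j|<r}(1-|j|/r)e^{\mathrm ijt}$ be the Fej\'er kernel, so that $0\le\Phi\le r$. With probability $\eps$, set $w=w_0+\tau\sin t$, where $t$ has density $\Phi(t)(1\pm\sin2rt)/(2\pi)$ on $[-\pi,\pi]$. Otherwise, take $w\in\{1,1+2\tau\}$, with weights that do not depend on the sign.

The slope \eqref{eq:slope} is bounded. So for a small $\eps$ independent of $r$, we can choose these weights to make $\bar\ell_+'(q_0)+\bar\ell_-'(q_0)=0$. Then $\bar\ell_\pm'(q_0)=\mp g$, where
\[
g=\frac{\eps\lambda\beta}{2\pi}\int_0^\pi\frac{\Phi(t)\sin2rt}{w_0+\tau\sin t+\beta q_0}\,dt .
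\]
We have $\int_0^\pi t\,\Phi(t)\,dt=O(\log r/r)$, and
\[
\int_0^\pi\Phi(t)\sin2rt\,dt=\sum_{j\text{ odd},\,|j|<r}\Big(1-\frac{|j|}r\Big)\frac2{2r+j}\ge\frac r2\cdot\frac2{3r}=\frac13 .
\]
Hence $c\le g\le C$ for all large $r$. On $|w-w_0|\le\tau/2$, both laws have density at most $Cr$. So $\bar\ell_\pm'$ is $Cr$-Lipschitz on $|q-q_0|\le a\tau/2$. Lemma~\ref{lem:two}(b) gives $\Delta_++\Delta_-\ge c/r$.

\emph{The observations.} All frequencies of $\Phi(t)\sin2rt$ exceed $r$ in modulus, so the two laws of $w$ share their first $r$ moments. The matrix $Y_1-H_1X_1$ is independent of the pilots, and only its first row depends on $w$. That row has density $f_w(y)=(\pi w)^{-L}e^{-|y|^2/w}$.

For complex $w$ with $|w-w_0|\le1/2$, we have $\int|f_w|=(\cos\arg w)^{-L}\le2^L$. By Cauchy's estimate, the $j$-th Taylor coefficient of $f_w$ at $w_0$ has $L^1$ norm at most $2^{L+j}$. On $|w-w_0|\le1/4$, the remainder after degree $r$ then has $L^1$ norm at most $2^{L-r}$. The Taylor polynomials have equal means under the two laws. So the two histories are within total variation distance $T2^{L-r}$.

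Take an even $r\ge L+\log_2(2T)$ of order $\log T$, large enough for the bound on $g$, and apply Lemma~\ref{lem:two}(a).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}(b)]
Let the only nonzero channel row be $\sqrt\beta\,h^\dagger$, on the first two transmit antennas of subcarrier~1. The vector $h$ is $(\cos\eps,\pm\sin\eps)$ or $(\pm\sin\eps,\cos\eps)$ with equal probability, and the sign labels the environment.

Averaged over all four vectors, $hh^\dagger$ equals $I_2/2$. Jensen's inequality therefore gives
\[
\tfrac12\big[\bar\ell_+(Q)+\bar\ell_-(Q)\big]\ge\ell^*:=\min_{0\le q\le P/2}\big[2q-\lambda\log(1+\beta q)\big].
\]
The minimizer $q^*$ is positive because $\lambda\beta>2$. The covariance $q^*\left(\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right)$ shows that
\[
\min\bar\ell_\pm\le2q^*-\lambda\log\big(1+\beta q^*(1+\sin2\eps)\big)\le\ell^*-c\eps
\]
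for small $\eps$. Hence $\Delta_++\Delta_-\ge2c\eps$.

Given the pilots, the relative entropy between the two laws of one observation is at most $4\beta\eps^2\|X_1\|_F^2$, by convexity. The chain rule bounds the relative entropy between the histories by $4\beta\eps^2LPT$. Take $\eps=c/\sqrt T$ with $c$ small, and apply Pinsker's inequality and Lemma~\ref{lem:two}(a).
\end{IEEEproof}

\subsection{The regret floor}\label{app:floor}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:floor}]
\emph{Upper bound.} Let $\kappa=1+\gamma+\beta P$ and
\[
e(x)=\mathsf T_L\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\,\mathsf T_L\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
Then $e(0)=1$, and $|e|\le2\rho(\kappa)^L$ on $[1,\kappa]$. Let $p$ be a polynomial of degree $L$ with $p'(x)=(1-e(x))/x$. It satisfies $|p'(x)-1/x|\le2\rho(\kappa)^L$ on $[1,\kappa]$.

For independent $y_l\sim\CN(0,S)$ and $1\le j\le L$, the cycle $(y_1^\dagger y_2)(y_2^\dagger y_3)\cdots(y_j^\dagger y_1)$ has mean $\tr S^j$. So $\tr p(S)$ has a real unbiased estimate that is a polynomial in $L$ samples. Use it in place of $g_r$ in \eqref{eq:score}, with $L$ pilots of covariance $A(t)=(1-t)Q(n)+t\sigma^2I$ and $t=T^{-1/4}$. Then $\E\hat G_k=H_k^\dagger p'(S_k(A(t)))H_k$.

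For $\hat V=I-\lambda\hat G$, Lemma~\ref{lem:mxl} applies with $\eps_1=0$, $\eps_2=2\lambda\beta\rho(\kappa)^L+Ct$ and $v=C/t$. This proves \eqref{eq:floorup}.

\emph{Lower bound.} Use \eqref{eq:B} with $t_j=\gamma(1-x_j)/2$, where $x_j=\cos(j\pi/m)$. For these nodes, $\nu_+$ and $\nu_-$ are supported on the two parity classes of $j$, with mass $2/m$ at interior nodes and $1/m$ at endpoints. With probability $p$, let $H$ be the first column of $B$ and let $G$ consist of the other $L$ columns, padded with zeros. Otherwise, let both vanish. This is admissible because $L<d$. By Lemma~\ref{lem:twin}, the observations have the same law in both environments.

Let $F_\pm(q)$ be the mean rate at power $q$ in a frame with nonzero channels. The columns of $B$ are exchangeable, so
\[
F_\pm'(1)=\E_\pm H^\dagger(I+BB^\dagger)^{-1}H=1-\frac1m\E_\pm\tr(I+BB^\dagger)^{-1}.
\]
At least $\lfloor m/2\rfloor\ge m/3$ eigenvalues of $BB^\dagger$ are at least $\gamma/2\ge1$. Hence $1/6\le F_\pm'(1)\le1$.

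Write $\rho=\rho(1+\gamma)$. For $t=\gamma(1-x)/2$, we have the Chebyshev expansion
\[
\frac1{1+t}=\frac1{\sqrt{1+\gamma}}\Big(1+2\sum_{i\ge1}\rho^i\,\mathsf T_i(x)\Big).
\]
The mean of $\mathsf T_i(x_j)$ on the even class exceeds its mean on the odd class by $2$ if $i$ is an odd multiple of $m$. The two means are equal otherwise. It follows that
\[
|F_+'(1)-F_-'(1)|\ge\frac{4\rho^m}{m\sqrt{1+\gamma}} .
\]
Choose $p\le1$ such that $6p\,(F_+'(1)+F_-'(1))=2$. Then $1\le6p\le6$. The mean losses $q-6pF_\pm(q)$ have opposite slopes at $q=1$, of modulus $g$ with $2\rho^m/(m\sqrt{1+\gamma})\le g\le1$. Since $|F_\pm''(q)|\le q^{-2}$, their second derivatives are at most $24$ on $[1/2,3/2]$. Lemma~\ref{lem:two} gives $\delta_L\ge g^2/96$, which implies \eqref{eq:floorlow}.

\emph{The pilot count.} In this paragraph all constants are universal. For $\kappa\ge3$, we have $\log(1/\rho(\kappa))=\Theta(\kappa^{-1/2})$. By \eqref{eq:floorup} and Theorem~\ref{thm:linear}(a), a number of pilots of order $\min\{d,\sqrt\gamma\log(1/\delta)\}$ suffices.

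Conversely, suppose that $L<d$ and $\delta_L\le\delta$, and put $u=m/\sqrt\gamma$. Then \eqref{eq:floorlow} gives $\log(1/\delta)\le Cu+\log(36\gamma^2)$. The last term is at most $\frac12\log(1/\delta)$, so $u\ge c\log(1/\delta)$. As $m\le2L$, this completes the proof.
\end{IEEEproof}

\end{document}
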